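# On the Limits of Resilient Sample-and-Hold Control under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the amount of Denial-of-Service (DoS) that any causal controller can tolerate when the actuator holds its last value. The plant is $C^1$, has $m$ inputs, and its linearization has $n$ positive real eigenvalues. Each attack lasts at least $\tau_*$, and attacks occupy at most $\kappa+\rho t$ units of $[0,t]$, with $\kappa>0$. If $m(8+3\ln m)/n\le\rho<1$, every controller has an overshoot at least exponential in $\kappa/\tau_*$ for small $\tau_*$. For nonlinear plants this assumes inputs of the order of the initial state. Conversely, if the linearization is controllable with index $\nu$ and $\rho<1/(2\nu+1)$, a sampled linear feedback gives local exponential stability with overshoot independent of $\tau_*$.

## I. Introduction

A jammer that interrupts a feedback loop leaves the plant running on an outdated input. Many results give a fraction of time for which such interruptions are harmless. Much less is known about whether a small certified fraction reflects the analysis, the controller, or the plant itself.

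In [1], De Persis and Tesi study nonlinear plants with a hold actuator and event-based sampling. From an ISS Lyapunov function they obtain a tolerable fraction of DoS. Their state bound does not deteriorate as the individual attacks become shorter, provided transmissions are retried fast enough. The linear case is treated in [2], where Remark 5 suggests that any fraction below one can be reached by redesigning the gain. Constraints on the attack frequency are added in [3], [4]. All these conditions are sufficient only.

In [5], Feng and Tesi observe that large fractions are hard to certify with static feedback. They reach the best possible bound for their attack model by placing a predictor at the actuator; buffers are considered in [6]. Their converse uses attacks that block every transmission, so it does not quantify the cost of holding the input. The closest obstruction we know is due to Chitour and Sigalotti [7]. They show that some planar systems cannot be stabilized by a linear gain when the input is multiplied by an unknown signal of small average. That result concerns linear gains, and the input is attenuated rather than held.

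This paper proves a limit in the attack model of [1], with the following features:

i) It covers causal controllers that may be nonlinear, dynamic, time-varying, and informed of the whole past of the attack. For nonlinear plants, the inputs must be of the order of the initial state.

ii) The limiting fraction, $m(8+3\ln m)/n$, depends only on the numbers of inputs and of positive real eigenvalues.

iii) It is matched by static feedback, up to a factor $O(\ln 2m)$, when the linearization is controllable with index $\lceil n/m\rceil$. For one input, the critical fraction then lies between $1/(2n+1)$ and $8/n$.

Section II sets up the problem and Section III gives two lemmas. The lower bound is proved in Section IV and the matching design in Section V. Section VI lists what remains open.

## II. Framework and problem overview

Consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^{n_x},\quad u\in\mathbb R^m, \tag{1}$$
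with $f$ of class $C^1$ and $f(0,0)=0$. Let $(A_f,B_f)$ be the linearization at the origin. Let $n$ be the number of positive real eigenvalues of $A_f$, counted with algebraic multiplicity. The other eigenvalues are arbitrary.

A DoS signal $\Xi$ is a finite or countable union of disjoint intervals $[h_j,h_j+\tau_j)$. We write $\Xi\in\mathcal D(\kappa,\rho,\tau_*)$ if all $\tau_j\ge\tau_*>0$ and
$$|\Xi\cap[0,t]|\le\kappa+\rho t\qquad\text{for all }t\ge0. \tag{2}$$
This is Assumption 1 of [1], with $\rho=1/\tau$, together with the minimal duration used in its Theorems 2 and 3. Allowing finite unions is immaterial, since sparse attacks can be appended after any time of interest.

**Definition 1.** A *controller* assigns to each initial state $x_0$ and each DoS signal $\Xi$ a measurable, locally bounded input $u_\Xi$ such that, for fixed $x_0$:

- (causality) $u_\Xi(t)$ depends only on $\Xi\cap[0,t)$;
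- (hold) if $[h,h')\subset\Xi$, then $u_\Xi$ is constant on $[h,h']$.

Sample-and-hold laws fit this definition once their inputs are taken left-continuous, which does not change the trajectories. This includes the ideal logic of [1], which transmits at the instant an attack ends. A controller may depend on $f,\kappa,\rho$ and $\tau_*$.

**Definition 2.** The *overshoot* of a controller is
$$\Gamma=\limsup_{x_0\to0}\ \sup_{\Xi\in\mathcal D(\kappa,\rho,\tau_*)}\ \sup_{t\ge0}\frac{\|x(t)\|}{\|x_0\|}, \tag{3}$$
where a finite escape time counts as $+\infty$.

**Assumption 1.** Either $f$ is linear, or $\sup_{\Xi,t}\|u_\Xi(t)\|=O(\|x_0\|)$ as $x_0\to0$, with $\Xi$ ranging over $\mathcal D(\kappa,\rho,\tau_*)$.

The implied constant is arbitrary and may depend on $\tau_*$. For a sampled, locally Lipschitz feedback vanishing at the origin, Assumption 1 holds whenever $\Gamma<\infty$.

Given $\kappa>0$, let $\rho^\star$ be the supremum of those $\rho<1$ for which controllers satisfying Assumption 1 can keep $\Gamma$ bounded as $\tau_*\to0$. Our problem is to locate $\rho^\star$. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and
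$$\theta_m:=m(8+3\ln m).$$

## III. A preparatory analysis

### A. Selecting a subsystem

Some inputs may act on only a few modes. We first discard those inputs together with the modes they reach. For a pair $(A,B)$ and a subspace $U$ of inputs, let $\mathcal R(U)=\sum_{j\ge0}A^jBU$.

**Lemma 1.** *Suppose that $n>m$ and that the positive real modes of $(A_f,B_f)$ are controllable. Then there are surjective linear maps $\Pi:\mathbb R^{n_x}\to\mathbb R^{n'}$ and $\Pi_u:\mathbb R^m\to\mathbb R^{m'}$, with $1\le m'<n'\le n$, and a pair $(A,B)$ with $\Pi A_f=A\Pi$ and $\Pi B_f=B\Pi_u$, such that $A$ has positive real spectrum and*
$$\dim\mathcal R(U)\ge\frac nm\dim U\qquad\text{for every subspace }U\subset\mathbb R^{m'}. \tag{4}$$

In particular, $B$ is injective and $A^{-1}\operatorname{Im}B$ is a proper subspace.

### B. An inequality for exponential polynomials

The attack will compare two DoS intervals that end together but start at slightly different times. They freeze different input values, and the controller must cancel the difference afterwards. If it could always do so without amplifying its own input variations, inequality (5) below would hold. The next lemma limits when that is possible.

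**Lemma 2.** *Let $\mathcal F\neq\{0\}$ be a finite-dimensional space of smooth functions $\mathbb R\to\mathbb R^{1\times k}$, closed under differentiation. Suppose that the eigenvalues of $p\mapsto-p'$ on $\mathcal F$ are real and positive, with sum $\sigma$. Let $s=1/(4\sigma)$, $0\le\zeta\le\sigma/8$ and $\rho>0$. Suppose that, for some norm $|\cdot|$ on $\mathbb R^{1\times k}$,*
$$|p(-\ell)|\le e^{\zeta s}\left[\int_{-\ell}^{-\ell+s}|p'+\zeta p|+2e^{\ell/\rho}\Big(\int_0^\infty|p'+\zeta p|+\sum_{j\ge1}|p(js)|\Big)\right] \tag{5}$$
*for all $p\in\mathcal F$ and all $\ell\ge5s$. Then $\sigma\rho<k(8+3\ln k)$.*

Both lemmas are proved in the Appendix. The test function used for Lemma 2 is a matrix version of Newman's contour integral for Müntz polynomials [8]. Its decay for positive times follows his argument. We combine this with its growth for negative times.

We also use John's theorem [9]: for a symmetric convex body $\mathcal K\subset\mathbb R^k$ there is a centered ellipsoid $E$ with $k^{-1/2}E\subset\mathcal K\subset E$.

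## IV. DoS-induced overshoot

**Theorem 1.** *Consider (1) with $n>\theta_m$. Let $\kappa>0$ and $\rho\ge\theta_m/n$.*

*(a) There is $\tau_0>0$ such that, for every $\tau_*\le\tau_0$, every controller satisfying Assumption 1 has*
$$\Gamma>\exp\Big(\frac{\kappa}{4\theta_m\tau_*}\Big). \tag{6}$$

*(b) If $f$ is linear, there is a proper subspace of $\mathbb R^{n_x}$ such that, for every $x_0$ outside it and every controller, the supremum of $\|x(t)\|$ over $t\ge0$ and $\Xi\in\bigcup_{\tau_*>0}\mathcal D(\kappa,\rho,\tau_*)$ is infinite.*

*Proof.* We may take $\rho=\theta_m/n<1$ and, by rescaling time, $\kappa=1$.

Suppose first that $\psi^\top A_f=a\psi^\top$ and $\psi^\top B_f=0$ for some $a>0$ and $\psi\ne0$. Along a bounded solution, $a|\psi^\top x_0|$ is at most the supremum of $|\psi^\top(f(x,u)-A_fx-B_fu)|$. This remainder vanishes for linear $f$, and otherwise it is $o(\|x_0\|)$ if $\Gamma<\infty$. Both claims follow. We may therefore apply Lemma 1.

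If (a) fails, there is a sequence $\tau_*\to0$ with controllers satisfying $\Gamma\le e^N$, where
$$N=\lceil1/(4\theta_m\tau_*)\rceil.$$
Fix $\bar x$ with $\bar z:=\Pi\bar x\notin A^{-1}\operatorname{Im}B$. For each $N$ take $x_0=\varepsilon\bar x$ with $\varepsilon$ sufficiently small. Put $z=\Pi x/\varepsilon$ and rename $\Pi_uu/\varepsilon$ as $u$. By Assumption 1, for every $\Xi\in\mathcal D(1,\rho,\tau_*)$,
$$\dot z=Az+Bu_\Xi+d,\qquad z(0)=\bar z,\qquad\|z\|\le Ce^N,\qquad\|d\|\le N^{-2N}. \tag{7}$$
The inputs are still causal and held. Two trajectories agree for as long as their DoS signals do.

If (b) fails for the subspace $\Pi^{-1}(A^{-1}\operatorname{Im}B)$, we obtain (7) directly, with $d=0$. It thus suffices to contradict (7).

All limits below are taken as $N\to\infty$, along subsequences when needed. Positive constants $c,C$ do not depend on $N$, and the index $N$ is usually omitted.

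*Step 1: the attacker's reserve.* Let $a$ be the least eigenvalue of $A$. Define $b_\Xi$ by
$$\dot b_\Xi=\rho-\frac aNb_\Xi-\mathbf 1_\Xi,\qquad b_\Xi(0)=1. \tag{8}$$
For large $N$ we have $b_\Xi\le N\rho/a$. Hence $\dot b_\Xi\ge-1$, and $b_\Xi$ is nondecreasing outside $\Xi$.

Call $\Xi$ *affordable* if it is a finite union of intervals of length at least $\tau_*$ and $b_\Xi\ge0$ throughout. Integrating (8) shows that affordable signals satisfy (2).

An *increment* is a triple $(\Xi,h,h')$ with $\Xi\subset[0,h)$ affordable, $h\le h'$, and $b_\Xi(h)\ge1/4$. Its *length* is $h'-h$, its *level* is $b=b_\Xi(h)$, and its *value* is $D=u_\Xi(h)-u_\Xi(h')$. Subdividing $[h,h']$ expresses $D$ as a sum of values of shorter increments, all of level at least $b$.

For such $\Xi$ and any $t\ge h$, the signal $\Xi\cup[t,t+\tau_*)$ is affordable and freezes $u_\Xi(t)$. Since $B$ is injective, variation of constants on $[t,t+\tau_*]$ and (7) give
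$$\|u_\Xi(t)\|\le Ce^N/\tau_*\le CNe^N. \tag{9}$$

*Step 2: choice of a time scale.* Let $M$ be the supremum of $b^N\|D\|$ over increments of length at most one. It is finite by (9).

We claim that $M\ge c$. For $\Xi=\emptyset$ all levels are at least one, so $\|u_\emptyset(t)-u_\emptyset(0)\|\le M(1+t)$. Boundedness of $z$ gives
$$\bar z=-\int_0^\infty e^{-At}(Bu_\emptyset+d)\,dt=-A^{-1}Bu_\emptyset(0)+O(M)+o(1).$$
The claim follows because $\bar z\notin A^{-1}\operatorname{Im}B$.

Choose an increment of length at most one with $b^N\|D\|\ge M/2$, and call its level $b_*$. Since $Ne^N3^{-N}\to0$, (9) forces $b_*>1/3$. Set
$$\alpha=\frac{N\rho}{b_*}\in[a,3N\rho],\qquad w(b)=\frac{b^N}{M}\min\Big\{\frac b{b_*},\frac{b_*}b\Big\}^{\sqrt N}.$$
As a function of $\ln b$, $\ln w$ has slopes $N\pm\sqrt N$. In particular, $w$ is increasing.

For $0<s\le1$, let $\mathcal K_s$ be the closed convex hull of the vectors $\pm w(b)D$, over increments of length at most $s/\alpha$. Subdivision gives
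$$\mathcal K_s\subset\mathcal K_1\subset\lceil1/s\rceil\mathcal K_s,\qquad c/N\le\max_{y\in\mathcal K_1}\|y\|\le C. \tag{10}$$
It also shows that these increments satisfy
$$\|w(b)D\|\le Ce^{-N^{1/4}}\qquad\text{if }|\ln(b/b_*)|>N^{-1/4}. \tag{11}$$

*Step 3: a limit space of test functions.* Apply John's theorem in the span of $\mathcal K_1$. Let $\delta_1\ge\dots\ge\delta_{m'}\ge0$ be the lengths of the semiaxes of the enclosing ellipsoid, and put $\delta_{m'+1}=0$.

We may assume that each $\ln\delta_i/\ln N$ converges in $[-\infty,0]$. By (10), there is then $k\ge1$ such that $\delta_k\ge N^{-C}$, while $\delta_{k+1}$ tends to zero faster than every power of $N$. Let $T$ be the $m'\times k$ matrix whose columns are the first $k$ semiaxes.

Put $\zeta_N=1-a/\alpha$ and $\Lambda=A/\alpha+\zeta_NI$. We may assume that $1/\alpha$ converges. Then $\Lambda$ converges and $\zeta_N\to\zeta\in[0,1]$. The eigenvalues $\lambda_i$ of $\Lambda$ are real and at least one. Polynomial interpolation gives
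$$e^{-\Lambda r}=\sum_{j<n'}\varphi_j(r)\prod_{i\le j}(\lambda_iI-\Lambda),\qquad0\le\varphi_j(r)\le r^je^{-r}\quad(r\ge0), \tag{12}$$
where $\varphi_j(r)$ is the divided difference of $\mu\mapsto e^{\mu r}$ at $-\lambda_1,\dots,-\lambda_{j+1}$.

Call a sequence $\xi=\xi_N\in\mathbb R^{n'}$ *tame* if $\|\xi\|$ is polynomially bounded in $N$ and $\xi^\top\mathcal C$ converges, where
$$\mathcal C=[\,BT,\ \Lambda BT,\ \dots,\ \Lambda^{n'-1}BT\,].$$
For tame $\xi$, the functions $\xi^\top e^{-\Lambda r}BT$ converge locally uniformly on $\mathbb R$. Let $\mathcal F$ be the vector space of their limits.

By Cayley–Hamilton, $\Lambda^\top\xi$ is tame whenever $\xi$ is. Thus $\mathcal F$ is closed under differentiation, and the eigenvalues of $p\mapsto-p'$ are among those of $\lim\Lambda$. Also $\dim\mathcal F\le n'$, because independent limits come from functions that are eventually independent.

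We can arrange that $\dim\mathcal F\ge q:=\lceil nk/m\rceil$. By (4) and compactness, the $q$-th singular value of $[BO,ABO,\dots,A^{n'-1}BO]$ is bounded away from zero over all $m'\times k$ matrices $O$ with orthonormal columns. Take $O=T\operatorname{diag}(\delta_1^{-1},\dots,\delta_k^{-1})$. Since $A=\alpha(\Lambda-\zeta_NI)$, this matrix equals $\mathcal C$ times a matrix of polynomially bounded norm. The $q$-th singular value of $\mathcal C$ is therefore at least $N^{-C}$.

Dividing the first $q$ left singular vectors by their singular values gives polynomially bounded vectors $\xi$ with orthonormal rows $\xi^\top\mathcal C$. Pass to a subsequence on which these rows converge, and fix $\mathcal F$ for that subsequence.

Let $\sigma$ be as in Lemma 2 and $s=1/(4\sigma)$. We have shown that
$$\sigma\ge nk/m>8,\qquad\sigma\alpha\le(1+o(1))\,n(\alpha+\|A\|)\le(3+o(1))\,\theta_mN. \tag{13}$$

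Let $T^+$ be the pseudoinverse of $T$. By (10), the sets $T^+\mathcal K_s$ lie between two fixed balls of $\mathbb R^k$. Along a further subsequence, their support functions converge locally uniformly to a norm $|\cdot|$.

For a row vector $y$, write $[y]=\max_{v\in\mathcal K_s}|yv|$. Each $v\in\mathcal K_s$ is within $\delta_{k+1}$ of $TT^+v$. Hence, if $\xi$ is tame with limit $p$,
$$[\xi^\top e^{-\Lambda r}B]\to|p(r)|\ \text{ locally uniformly},\qquad[\xi^\top e^{-\Lambda r}B]\le C(1+r)^ne^{-r}\quad(r\ge0). \tag{14}$$
The second estimate uses (12). The same statements hold for derivatives.

*Step 4: two attacks.* We now prove (5). Fix $p\in\mathcal F$, a tame $\xi$ with limit $p$, and $\ell\ge5s$. We may assume $p(-\ell)\ne0$. Define
$$P(r)=e^{\zeta_N(r+\ell)}\xi^\top e^{-\Lambda r}B=\xi^\top e^{\Lambda\ell}e^{-A(r+\ell)/\alpha}B.$$
By (14), there are increments $(\Xi,h,h')$ of length at most $s/\alpha$ with $|P(-\ell)w(b)D|\to|p(-\ell)|$. Since $\|\xi\|$ is polynomially bounded, (11) implies $b/b_*\to1$.

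Let $L=\ell/\alpha$ and consider
$$\Xi_1=\Xi\cup[h,h+L),\qquad\Xi_2=\Xi\cup[h',h+L).$$
The new intervals have length at least $4s/\alpha=1/(\sigma\alpha)$. By (13), this exceeds $\tau_*$ for large $N$. Moreover $L=O(b_*/N)$, so both reserves stay above $1/4$ from time $h$ on. Both signals are thus affordable.

Use the time variable $r=\alpha(t-h-L)$, and let $v(r)=u_{\Xi_1}(t)-u_{\Xi_2}(t)$. The two trajectories agree at $h$ and are bounded. By (7),
$$\int_h^\infty e^{-A(t-h)}B(u_{\Xi_1}-u_{\Xi_2})\,dt=O(N^{-2N}).$$
Multiply by $w(b)\xi^\top e^{\Lambda\ell}A$. Since $w(b)\le(CN)^N$ and $P(\infty)=0$, we obtain
$$P(-\ell)w(b)D=\int_{-\ell}^\infty P'(r)\,w(b)\big(v(r)-D\big)\,dr+o(1). \tag{15}$$
We split the integral into three parts.

For $h\le t\le h'$, causality and the hold property give $v-D=u_\Xi(h')-u_\Xi(t)$. Up to sign, this is the value of an increment of level at least $b$. So $w(b)(v-D)\in\mathcal K_s$, and this part contributes at most $\int_{-\ell}^{-\ell+s}[P']$.

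For $h'\le t\le h+L$, both inputs are frozen and $v=D$. This part contributes nothing, and $v(0)=D$.

For $r\ge0$, put $W(r)=w\big(b_{\Xi_1}(h+L+r/\alpha)\big)/w(b)$. Since $b_{\Xi_2}\ge b_{\Xi_1}$,
$$w(b)\big(v(r)-v(js)\big)\in\frac2{W(js)}\,\mathcal K_s\qquad\text{for }js\le r\le(j+1)s.$$
Summation by parts gives
$$\int_0^\infty P'(v-D)=\sum_{j\ge0}\left(\int_{js}^{js+s}P'\,\big(v-v(js)\big)-P(js+s)\big(v(js+s)-v(js)\big)\right).$$
The series converges absolutely, since $v$ is bounded and $P,P'$ decay exponentially. The third part of (15) is therefore at most
$$\sum_{j\ge0}\frac2{W(js)}\left(\int_{js}^{js+s}[P']+[P(js+s)]\right). \tag{16}$$

It remains to estimate $W$. Let $b^+=b_{\Xi_1}(h+L)$. On $[h,h+L]$ we have $b_{\Xi_1}/b_*\to1$ uniformly, so $\dot b_{\Xi_1}=\rho\zeta-1+o(1)$. It follows that
$$N\ln(b^+/b)\to\zeta\ell-\ell/\rho,\qquad W(0)\to e^{\zeta\ell-\ell/\rho}.$$
Afterwards, (8) gives $b_{\Xi_1}(h+L+t)\ge e^{-at/N}(b^++\rho t)$, and the reserve is nondecreasing. Hence
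$$W(r)\ge W(0)\,e^{(\zeta_N-1)r}\Big(1+\frac{rb_*}{Nb^+}\Big)^{N-\sqrt N}.$$
In particular,
$$\liminf W(r)\ge e^{\zeta(r+\ell)-\ell/\rho},\qquad W(r)\ge c\,e^{(\zeta_N-1)r}(1+r)^{n+2}.$$

By (14), the $j$-th term of (16) is $O((1+j)^{-2})$, uniformly in $N$. We may thus take the upper limit term by term. Since $[P]\to e^{\zeta(r+\ell)}|p|$ and $[P']\to e^{\zeta(r+\ell)}|p'+\zeta p|$, (15) yields (5).

Lemma 2 applies because $\zeta\le1<\sigma/8$, and gives $\sigma\rho<k(8+3\ln k)$. But (13) gives $\sigma\rho\ge k(8+3\ln m)$, and $k\le m$. This contradiction proves the theorem. ∎

**Remark 1.** For $(d/dt-1)^ny=u$ with $n>8$, part (b) excludes every $\mathcal{KL}$ estimate that is uniform over attacks of fraction $8/n$ with a given $\kappa>0$. Estimates of this type are the conclusion of Theorem 1 in both [1] and [2]. Hence the redesign suggested in Remark 5 of [2] is not possible in general.

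**Remark 2.** Inserting a time-invariant $C^1$ filter between the hold and the plant does not avoid the bound, as long as the filter does not measure the plant. The cascade retains the $n$ eigenvalues, so Theorem 1 applies with $m$ equal to the number of held signals.

## V. A matching design with finite sampling rate

Let $(A_f,B_f)$ be controllable with index $\nu$, the least integer for which $[B_f,\dots,A_f^{\nu-1}B_f]$ has full row rank. We apply $u=Kx$, evaluated at the last successful sample, with $u=0$ before the first one. We consider two logics:

i) transmissions are attempted at the times $0,\Delta,2\Delta,\dots$;

ii) a transmission is attempted at time $0$ and $\Delta$ after each success, and a failed one is completed when the attack ends.

The first has a finite sampling rate. The second is a time-triggered form of the ideal logic of [1].

**Theorem 2.** *Let $(A_f,B_f)$ be controllable with index $\nu$, let $\kappa\ge0$, and let $\rho<1/(2\nu+1)$. There are a matrix $K$ and positive constants $\Gamma_0,c,\delta,R$, all independent of $\tau_*$, such that*
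$$\|x(t)\|\le\Gamma_0e^{-ct}\|x_0\|$$
*for all $\|x_0\|\le R$ and $\Xi\in\mathcal D(\kappa,\rho,\tau_*)$. This holds for logic i) if $\Delta\le\delta\min\{1,\tau_*\}$, and for logic ii) if $\Delta\le\delta$. If $f$ is linear, one can take $R=\infty$.*

*Proof.* By the Brunovský form [10], in suitable coordinates $A_f=A_0+B_0F_0$ and $B_fG_0=B_0$, where $(A_0,B_0)$ consists of integrator chains of length at most $\nu$.

Multiply the coordinate lying $j$ integrations after the input-driven one by $g^j$. Set $u=gG_0v$ and use $gt$ as the new time. This multiplies $\kappa,\tau_*,\Delta$ by $g$, preserves $\rho$, and gives
$$\dot y=A_0y+B_0v+d.$$
For any $\varepsilon>0$, a large $g$ ensures $\|d\|\le\varepsilon(\|y\|+\|v\|)$ near the origin. For linear $f$ this holds everywhere.

We use the classical shifted-Gramian gain; see, e.g., [11]. For a chain $(J,\mathsf b)$ of length $l$, choose coordinates in which the controllability Gramian of $(-J-I,\mathsf b)$ is the identity. Then $J+J^\top+2I=\mathsf b\mathsf b^\top$, so $\|\mathsf b\|^2=2l$. The feedback $v=-\mathsf b^\top y$ gives the closed-loop matrix $F=-(J+2I)^\top$, with
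$$F+F^\top\le-2I,\qquad\operatorname{tr}FF^\top=\operatorname{tr}\big((\mathsf b\mathsf b^\top-J)(J+2I)\big)=2l(l+1)\le4\nu^2.$$
The first inequality implies $\|J^\top y\|=\|(F+2I)y\|\le\|Fy\|$. Assembling the chains, we get $\|A_0\|\le\|F\|\le2\nu$.

Suppose the sample $\bar y$ has been held for a time $t$. After renaming $\varepsilon$,
$$\dot y=A_0(y-\bar y)+F\bar y+d,\qquad\|d\|\le\varepsilon(\|y-\bar y\|+\|\bar y\|).$$
With $\omega=2\nu+\varepsilon$, Gronwall's inequality gives $\|\dot y\|\le\omega e^{\omega t}\|\bar y\|$.

For $t\le\Delta$ we have $y=(I+tF)\bar y+O(t^2+\varepsilon t)\|\bar y\|$. Thus $\|y\|\le e^{-\gamma t}\|\bar y\|$, where $\gamma<1$ is as close to one as desired if $\varepsilon$ and $\delta$ are small. For $t>\Delta$, Bernoulli's inequality gives
$$\|y\|\le\Big(e^{-\gamma\Delta}+e^{\omega\Delta}\big(e^{\omega(t-\Delta)}-1\big)\Big)\|\bar y\|\le e^{-\gamma\Delta+\omega'(t-\Delta)}\|\bar y\|,$$
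where $\omega'=\omega e^{(\omega+\gamma)\Delta}$. Before the first success, the growth rate is at most $\omega$.

Call $t$ *late* if no transmission succeeds in $(t-\Delta,t]$. Let $\mathcal L(t)$ be the measure of the late times in $[0,t]$. The estimates above combine into
$$\|y(t)\|\le e^{-\gamma t+(\gamma+\omega')\mathcal L(t)}\|y(0)\|.$$
Under logic ii), late times belong to $\Xi$. Under logic i), they belong to $\bigcup_j[h_j,h_j+\tau_j+\Delta)$, so $\mathcal L(t)\le(1+\Delta/\tau_*)|\Xi\cap[0,t]|$, as in [2]. In both cases $\mathcal L(t)\le(1+\delta)(\kappa+\rho t)$.

Since $\rho(1+2\nu)<1$, small $\varepsilon$ and $\delta$ make the resulting coefficient of $t$ negative, uniformly in $\Delta$ and $\tau_*$. For small $R$, the estimate keeps $(y,v)$ in the region where the bound on $d$ holds. ∎

When the linearization is controllable and $n\ge1$, Theorems 1 and 2 give
$$\frac1{2\nu+1}\le\rho^\star\le\frac{m(8+3\ln m)}n. \tag{17}$$
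If all eigenvalues are positive and real, then $\nu=\lceil n/m\rceil$ for generic pairs, and $\nu=n$ for every controllable single-input pair. In the latter case the two sides of (17) differ by a factor $16+8/n$.

**Remark 3.** The estimate in Theorem 1 of [1] decays when $\rho<c\lambda/(\lambda+2\mu)$, in the notation used there. (The condition on $\tau$ printed there has this fraction inverted.) For the chains above and a measurement error $e$, the function $V=\|y\|^2$ satisfies
$$\dot V\le-2V+2\nu\|e\|^2.$$
This gives $\lambda=2$ and $\mu=32\nu$. Letting $g\to\infty$ and $c\to1$, the criterion of [1] certifies every $\rho<1/(32\nu+1)$ for a controllable linear plant. When $\nu=\lceil n/m\rceil$, no change of feedback, Lyapunov function or sampling logic can improve this by more than a factor $O(\ln2m)$.

## VI. Conclusions

With a hold actuator, the number of real unstable modes per input limits the fraction of DoS that can be tolerated uniformly in the attack duration. Below the lower end of (17), shorter attacks only call for faster retransmission. From the upper end on, they force an exponentially large overshoot on every controller satisfying Assumption 1.

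We do not know the exact constant for one input, or whether the factor $\ln m$ is needed. Complex unstable eigenvalues do not contribute to our bound. Finally, the attack saves budget over time, as (2) allows. The stricter model of [3], which imposes a duration bound on every time window, is not covered.

## VII. Appendix

**Proof of Lemma 1.** A spectral projection gives a controllable pair of order $n$ with positive real spectrum. Among the proper subspaces $U_0\subset\mathbb R^m$, choose one maximizing
$$q_0=\frac{n-\dim\mathcal R(U_0)}{m-\dim U_0}.$$
The choice $U_0=\{0\}$ shows that $q_0\ge n/m>1$.

For every $U\supset U_0$ we have $n-\dim\mathcal R(U)\le q_0(m-\dim U)$. This follows from maximality if $U$ is proper, and from controllability otherwise. Subtracting from the equality for $U_0$ gives
$$\dim\mathcal R(U)-\dim\mathcal R(U_0)\ge q_0(\dim U-\dim U_0).$$
Take the quotient of the state space by $\mathcal R(U_0)$ and of the input space by $U_0$. The induced pair satisfies (4), and $n'=q_0m'>m'\ge1$. ∎

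**Proof of Lemma 2.** Put $X=8+3\ln k$ and suppose that $\sigma\rho\ge kX$. Rescale time so that $\sigma=1$. Then $s=1/4$ and $\zeta\le1/8$, and (5) holds with $e^{\ell/\rho}$ replaced by $e^{\beta\ell}$, where $\beta=1/(kX)$. By John's theorem, we may choose coordinates in which $|y|\le\|y\|\le\sqrt k\,|y|$.

*A matrix Blaschke product.* Choose an $L^2(0,\infty)$-orthonormal basis of $\mathcal F$ in which differentiation is triangular. Its elements are the rows of $e^{-Sr}G$, where $S$ is lower triangular with diagonal entries $\lambda_i>0$ of sum one. Orthonormality gives $S+S^\top=GG^\top$. If $g_i^\top$ are the rows of $G$, then $\|g_i\|^2=2\lambda_i$ and $S_{ij}=g_i^\top g_j$ for $i>j$.

Let $\Theta(z)=I-G^\top(zI+S)^{-1}G$. This is the transfer matrix of
$$\dot\eta_i=-\lambda_i\eta_i+g_i^\top\Big(u-\sum_{j<i}g_j\eta_j\Big),\qquad y=u-\sum_jg_j\eta_j.$$
This system is a cascade, so $\Theta$ is an ordered product of the factors $I-g_ig_i^\top/(z+\lambda_i)$ (the classical Blaschke–Potapov factorization). Each factor is normal, with one eigenvalue $(z-\lambda_i)/(z+\lambda_i)$ and all others equal to one.

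On the circle $|z+1|=1$ we have $|z|^2=-2\operatorname{Re}z\le4$. For $0<\lambda\le1$,
$$\Big|\frac{z-\lambda}{z+\lambda}\Big|^2=\frac{|z|^2(1+\lambda)+\lambda^2}{|z|^2(1-\lambda)+\lambda^2}\le\Big(\frac{2+\lambda}{2-\lambda}\Big)^2\le9^\lambda.$$
The last step uses the convexity of $\ln\frac{2+\lambda}{2-\lambda}$. Hence $\|\Theta\|\le3$ on this circle.

*Decay for positive times.* Define
$$Q(r)=G^\top S^2e^{-Sr}G=-\frac1{2\pi i}\oint_{|z+1|=1}z^2e^{zr}\Theta(z)\,dz.$$
For a row vector $y$ with $\|y\|=1$, let $p_j=(d/dr+\zeta)^jyQ\in\mathcal F$. Since $|z+\zeta|\le2$ on the circle, for all real $r$,
$$|p_j(r)|\le2^j\phi(r),\qquad\phi(r):=\frac3{2\pi}\oint|z|^2e^{-|z|^2r/2}\,|dz|.$$
The function $\phi$ is decreasing, with $\int_0^\infty\phi=6$. Hence $\sum_{i\ge1}\phi(i/4)\le24$. Also $\phi(-\ell)\le6e^{2\ell}$ for $\ell\ge0$.

*The consequence of (5).* Fix $\ell_0>0$. The number
$$H=\sup\{2^{-j}e^{-\beta\ell}|p_j(-\ell)|:\ j\ge0,\ 0\le\ell\le\ell_0\}$$
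is finite. The terms with $\ell\le5/4$ are at most $6e^{5/2}<74$. By (5), the others are at most
$$e^{1/32}\big(H/2+2(12+24)\big)\le1.04\,(H/2+72).$$
Thus $H\le160$. Since $\ell_0$ and $y$ are arbitrary,
$$\|Q(-\ell)\|\le160\sqrt k\,e^{\beta\ell}\qquad\text{for all }\ell\ge0. \tag{18}$$

*Growth for negative times.* For large real $\mu$,
$$\int_0^\infty e^{-\mu\ell}Q(-\ell)\,d\ell=\mu^2\big(\Theta(-\mu)-I\big)-\mu G^\top G-G^\top SG. \tag{19}$$
By (18), the left side is holomorphic for $\operatorname{Re}\mu>\beta$. So (19) holds there, and $\Theta(-\mu)$ has no pole there. Since
$$\det\Theta(-\mu)=\prod_i\frac{\mu+\lambda_i}{\mu-\lambda_i},$$
all $\lambda_i\le\beta$.

Take $\mu=5\beta/4<1$. Each factor of the determinant is at least $e^{2\lambda_i/\mu}$, so
$$\|\Theta(-\mu)\|\ge e^{2/(k\mu)}=e^{1.6X}=e^{12.8}k^{4.8}>3.6\cdot10^5\,k^{4.8}.$$

On the other hand, $\|G^\top G\|\le\operatorname{tr}G^\top G=2$. The contour formula with $z$ in place of $z^2$ gives $\|G^\top SG\|\le6$. From (18), (19) and $\mu-\beta=\mu/5$,
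$$\|\Theta(-\mu)\|\le1+\frac2\mu+\frac6{\mu^2}+\frac{800\sqrt k}{\mu^3}\le809\sqrt k\,(0.8\,kX)^3.$$
Since $X\le8k^{3/8}$, the right side is less than $2.2\cdot10^5\,k^{4.625}$. The two bounds are incompatible. ∎
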